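# Increasing Peer Pressure on Finite and Infinite Graphs: An Exact Consensus Criterion and Optimal Rates for Localized Stubbornness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the opinion dynamics with increasing peer pressure of Semonsen, Griffin, Squicciarini and Rajtmajer on a connected, locally finite, undirected graph, which may be infinite. We assume that stubbornness is localized, as it is whenever only finitely many agents are stubborn. We give an explicit condition on an unbounded nondecreasing pressure that is necessary and sufficient for every opinion to converge to the stubbornness-weighted average, for all innate and initial opinions. The condition is $\sum_k 1/\rho^{(k)}=\infty$ on finite graphs, $\rho^{(k)}=o(\sqrt k)$ on $\mathbb Z$ and $\rho^{(k)}=o(\log k)$ on $\mathbb Z^2$. It can be met exactly when the graph is recurrent. When at least two agents are stubborn, we also find the optimal convergence rates, which in these three cases are $1/k$, $k^{-1/4}$ and $(\log k)^{-1/2}$.

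## I. Introduction

In the opinion model of DeGroot [1], agents repeatedly average the opinions of their neighbors. Friedkin and Johnsen [2] added innate beliefs, which usually prevent agreement. Semonsen, Griffin, Squicciarini and Rajtmajer [3] multiply the influence of neighbors by a peer pressure $\rho^{(k)}$ that grows with the round $k$. Their main theorem states that on a finite connected graph, $\rho^{(k)}\to\infty$ drives all opinions to the stubbornness-weighted average $x^*$ of the innate beliefs.

Griffin [4] showed that this can fail when the pressure grows too quickly. His corrected statement adds a sufficient condition: the product of the contraction constants of the update maps must vanish. When stubbornness is proportional to degree, the update is Halpern's iteration, for which the condition $\sum_k1/\rho^{(k)}=\infty$ is classical [5, 6] and residual bounds of order $1/k$ are known [7]. Ballotta, Vékássy, Gil and Yemini [8] obtain convergence and rate bounds for a finite primitive averaging matrix when all agents share one vanishing stubbornness parameter and start at their innate beliefs. Sufficient conditions for the stability of time-varying Friedkin–Johnsen models appear in [9, 10].

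The network results above concern finitely many agents. On an infinite locally finite graph with finitely many stubborn agents, the linear part of each update has spectral radius $1$ on bounded opinion vectors, so there is no contraction to use. In this paper we determine exactly when the conclusion of [3] holds, on finite and infinite graphs alike. Let $T$ be the return time of the random walk to a fixed vertex, and let $\mu_k=\mathbb E\min(T,k)$. For undirected graphs, localized stubbornness (hypothesis (H) below) and unbounded nondecreasing pressure, we prove the following.

1. Every opinion converges to $x^*$, for all innate and initial opinions, if and only if
$$\frac1{\mu_k}\sum_{l\le k:\ \mu_l\ge\theta\mu_k}\frac1{\rho^{(l)}}\longrightarrow\infty\qquad\text{for every }\theta\in(0,1).$$
2. Suppose at least two agents are stubborn, and let $\epsilon_k\downarrow0$ with $k\epsilon_k$ nondecreasing. Some pressure gives every agent worst-case error $O(\epsilon_k)$ if and only if $\mathbb P(T>k)=O(\epsilon_k^2)$. No pressure gives $o(1/k)$.
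3. On a finite graph with maximal commute time $\tau$, an explicit linear pressure gives error at most $19\tau/k$ in every round. For the worst stubbornness vector, this is asymptotically optimal up to an absolute constant.

For finite graphs, the first result reduces to the condition suggested by [4–6]. The main contributions are the general criterion and the two rate theorems.

We use several known tools. Reading opinions as expectations over a stopped random walk is standard; see for example [11]. Our localization hypothesis is essentially Neveu's notion of a special function, which he used to solve Poisson's equation [12]. Correcting a recursion by a solution of that equation is a common device in stochastic approximation [13].

Section II defines the model. Section III proves the criterion, and Section IV proves the rates. Section V records what carries over to directed networks, and Section VI concludes.

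## II. Problem Statement and Model

Let $G=(V,E)$ be a connected simple graph with at least two vertices, each having finitely many neighbors. Edges carry weights $w_{ij}=w_{ji}>0$, and $d_i=\sum_jw_{ij}$. Agent $i$ has stubbornness $s_i\ge0$, innate belief $x_i^+\in[0,1]$ and initial opinion $x_i^{(0)}\in[0,1]$. A *schedule* is a positive nondecreasing sequence $\rho^{(k)}\to\infty$. The update rule of [3] is
$$x_i^{(k)}=\frac{s_ix_i^++\rho^{(k)}\sum_jw_{ij}x_j^{(k-1)}}{s_i+\rho^{(k)}d_i}.\tag{1}$$

We assume $0<\sigma:=\sum_is_i<\infty$ and put $x^*=\sigma^{-1}\sum_is_ix_i^+$. A schedule *leads to consensus* if $x_i^{(k)}\to x^*$ for every $i$ and all $\mathbf x^+,\mathbf x^{(0)}$. Thus consensus always refers to the value $x^*$. The worst-case error of agent $i$ is
$$e_i^{(k)}=\sup_{\mathbf x^+,\,\mathbf x^{(0)}}|x_i^{(k)}-x^*|.$$

Write $v_i=v(i)=s_i/d_i$ and $\alpha_k=1/\rho^{(k)}$, with $\alpha_k=\alpha_1$ for $k\le0$. Let $(X_t)_{t\ge0}$ be the random walk with transition matrix $\mathbf P=(w_{ij}/d_i)$. Fix a vertex $o$ with $s_o>0$, let $T=\min\{t\ge1:X_t=o\}$, and define
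$$r_t=\mathbb P_o(T>t),\qquad \mu_k=\sum_{t<k}r_t,\qquad u_t=\mathbb P_o(X_t=o),\qquad U_k=\sum_{t<k}u_t.$$
The graph is *recurrent* if $r_t\to0$. In that case an excursion from $o$ visits $j$ on average $d_j/d_o$ times [14]. In particular, $\mu_k$ is bounded exactly when $\sum_jd_j<\infty$.

Unless we say otherwise, stubbornness is *localized*, meaning that
$$B:=\sup_i\mathbb E_iY<\infty,\qquad\text{where }Y=\sum_{t<T}v(X_t).\tag{H}$$
This implies $v\le B$. It holds whenever finitely many $s_j$ are positive, and so on every finite graph. Indeed, from any $j\ne o$ the walk has a positive chance of reaching $o$ before returning to $j$. Hence the expected number of visits to $j$ before $T$ is bounded uniformly in the starting point.

## III. Convergence

We first reduce consensus to a statement about visits of the walk to $o$. We then decide that statement using renewal estimates.

Products and inequalities of vectors are taken coordinatewise, and scalars are identified with constant vectors. For a sequence of vectors $\boldsymbol\phi^{(k)}$, put
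$$\mathcal D\boldsymbol\phi^{(k)}=(1+\alpha_k\mathbf v)\boldsymbol\phi^{(k)}-\mathbf P\boldsymbol\phi^{(k-1)}.$$
Equation (1) says $\mathcal D\mathbf x^{(k)}=\alpha_k\mathbf v\mathbf x^+$. Induction gives a *comparison principle*: if $\boldsymbol\phi^{(0)}\ge\mathbf y^{(0)}$ and $\mathcal D\boldsymbol\phi^{(k)}\ge\mathcal D\mathbf y^{(k)}$ for all $k\ge1$, then $\boldsymbol\phi^{(k)}\ge\mathbf y^{(k)}$ for all $k$.

Given $k$, stop the walk at time $t\in\{0,\dots,k-1\}$ with conditional probability $\alpha_{k-t}v(X_t)/(1+\alpha_{k-t}v(X_t))$. Let $\kappa=k-t$ if it stops at time $t$, and let $\kappa=0$ if it does not stop. By (1), $x_i^{(k)}$ is the $\mathbb P_i$-expectation of a payoff equal to $x^+$ at the stopping place if $\kappa>0$, and to $x^{(0)}(X_k)$ otherwise.

Define $q_i^{(k)}=\mathbb P_i(\kappa=0)$ and $\beta_i^{(k)}=\mathbb E_i\alpha_\kappa$. Then
$$\mathcal D\mathbf q^{(k)}=0,\quad\mathbf q^{(0)}=1,\qquad\mathcal D\boldsymbol\beta^{(k)}=\alpha_k^2\mathbf v,\quad\boldsymbol\beta^{(0)}=\alpha_1,$$
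and
$$q_i^{(k)}=\mathbb E_i\prod_{t<k}\frac1{1+\alpha_{k-t}v(X_t)}\ \ge\ \mathbb E_i\exp\Big(-\sum_{t<k}\alpha_{k-t}v(X_t)\Big).\tag{2}$$
Clearly $\alpha_1q_i^{(k)}\le\beta_i^{(k)}$. Also $q_i^{(k)}\le e_i^{(k)}$, because $\mathbf q^{(k)}$ is the opinion vector for $\mathbf x^+=0$ and $\mathbf x^{(0)}=1$.

Let $\hat q_k$ and $\hat\beta_k$ be the values of $q_o^{(k)}$ and $\beta_o^{(k)}$ when stops are allowed only at $o$. For $k\le0$, put $\hat q_k=1$ and $\hat\beta_k=\alpha_1$. The strong Markov property gives, for $k\ge1$,
$$(1+\alpha_kv_o)\hat q_k=\mathbb E_o\hat q_{k-T},\qquad(1+\alpha_kv_o)\hat\beta_k=\alpha_k^2v_o+\mathbb E_o\hat\beta_{k-T}.\tag{3}$$
Suppressing stops can only decrease $\kappa$, so
$$q_i^{(k)}\le\mathbb E_i\hat q_{k-T},\qquad\beta_i^{(k)}\le\mathbb E_i\hat\beta_{k-T}.\tag{4}$$

**Lemma 1.** *If $G$ is recurrent, then $\mathbf h-\mathbf P\mathbf h=\mathbf v(\mathbf x^+-x^*)$ has a solution with $H:=\sup\mathbf h-\inf\mathbf h\le2B$. For every bounded solution,*
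$$|x_i^{(k)}-x^*|\le q_i^{(k)}+H\beta_i^{(k)}.$$
*In particular, for each $i$, $q_i^{(k)}\to0$ implies $e_i^{(k)}\to0$.*

*Proof.* Put $\mathbf f=\mathbf v(\mathbf x^+-x^*)$ and $h_i=\mathbb E_i\sum_{t<T}f(X_t)$. Then $|h_i|\le B$ and $h_o=\sum_jd_jf_j/d_o=0$. Conditioning on the first step therefore gives $\mathbf h=\mathbf f+\mathbf P\mathbf h$.

Now shift any bounded solution so that $0\le\mathbf h\le H$, and set
$$\boldsymbol\phi^{(k)}=\mathbf q^{(k)}+H\boldsymbol\beta^{(k)}-\alpha_k(H-\mathbf h).$$
Then $\boldsymbol\phi^{(0)}\ge1$ and
$$\mathcal D\boldsymbol\phi^{(k)}=\alpha_k\mathbf f+\alpha_k^2\mathbf v\mathbf h+(\alpha_{k-1}-\alpha_k)(H-\mathbf P\mathbf h)\ \ge\ \alpha_k\mathbf f=\mathcal D(\mathbf x^{(k)}-x^*).$$
Comparison gives $\mathbf x^{(k)}-x^*\le\mathbf q^{(k)}+H\boldsymbol\beta^{(k)}$. Replacing every belief and opinion $x$ by $1-x$ gives the other side.

Finally, for $k\ge K$ we have $q_i^{(k)}\ge(1+\alpha_1B)^{-K}\,\mathbb P_i(\kappa\le K)$. Hence
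$$\beta_i^{(k)}\le\alpha_K+\alpha_1(1+\alpha_1B)^Kq_i^{(k)}.$$
Let $k\to\infty$ and then $K\to\infty$. ∎

Define the weighted number of visits
$$Z_k=\sum_{t<k}\alpha_{k-t}\mathbf 1\{X_t=o\}.$$

**Lemma 2.** *The following are equivalent, and each implies that $G$ is recurrent:*

(a) *the schedule leads to consensus;*

(b) $q_o^{(k)}\to0$;

(c) $Z_k\to\infty$ *in $\mathbb P_o$-probability.*

*Proof.* If $G$ is transient, then $\mathbb E_o\sum_tv(X_t)\le B\sum_tu_t<\infty$. By dominated convergence, $\sum_{t<k}\alpha_{k-t}v(X_t)\to0$ almost surely. Thus $q_o^{(k)}\to1$ and $Z_k\to0$, and all three statements fail. Assume from now on that $G$ is recurrent.

Statement (a) implies (b), by taking $\mathbf x^+=0$ and $\mathbf x^{(0)}=1$.

Assume (b). Multiply the stubbornness of every agent other than $o$ by $\delta\in(0,1)$; this preserves (H). Since $1+\delta a\ge(1+a)^\delta$ for $a\ge0$, Eq. (2) and Jensen's inequality bound the new value of $q_o^{(k)}$ by the $\delta$th power of the old one. So it still tends to $0$.

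Apply Lemma 1 to the new system, with $\mathbf x^+=\mathbf 1_{\{o\}}$ and $\mathbf x^{(0)}=0$. The probability that the walk from $o$ stops at $o$ tends to $s_o/(s_o+\delta(\sigma-s_o))$. This probability is at most $1-\hat q_k$. Letting $\delta\to0$ gives $\hat q_k\to0$. Since $\hat q_k\ge\mathbb E_oe^{-v_oZ_k}$, statement (c) follows.

Assume (c). The inequality $\log(1+a)\ge a/(1+a)$ gives $\hat q_k\le\mathbb E_oe^{-cZ_k}\to0$, where $c=v_o/(1+\alpha_1v_o)$. By (4), $q_i^{(k)}\to0$ for all $i$, and Lemma 1 gives (a). ∎

Let $N_m$ be the number of visits to $o$ during $[0,m)$. Let $\omega(n,m)$ be the $\mathbb P_o$-probability that there is no visit during $[n,n+m)$. Part (i) of the next lemma is a classical renewal inequality [15].

**Lemma 3.** *For $n,m\ge1$ and $z\ge0$:*

(i) $n\le U_n\mu_n\le2n$.

(ii) $\mathbb P_o(N_m\le z)\le z\mu_m/m$.

(iii) $\omega(n,m)\le(\mu_{n+m}-\mu_m)\min(1,4/\mu_n)$.

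(iv) *If $G$ is recurrent and $n\ge420$, then*
$$1-\frac{\mu_{\lfloor n/4\rfloor}}{\mu_n}\le11\Big(\frac{\mu_{2n}}{\mu_n}-1\Big)^{1/20}.$$

*Proof.* (i) Splitting according to the last visit gives $\sum_{t\le l}u_tr_{l-t}=1$. Sum this over $l<n$ for the lower bound and over $l<2n$ for the upper bound.

(ii) If $N_m\le z$, then the first $\lfloor z\rfloor$ excursion lengths, each truncated at $m$, add up to at least $m$. Each truncated length has mean $\mu_m$. Apply Markov's inequality.

(iii) Splitting according to the last visit before $n$ gives
$$\omega(n,m)=\sum_{t<n}u_tr_{n+m-1-t}\le\mu_{n+m}-\mu_m.$$
The matrix $\mathbf P$ is a self-adjoint contraction on $\ell^2(V,d)$, so the $u_t$ are the moments of a probability measure on $[-1,1]$. Hence $u_t\le\bar u_t:=u_{2\lfloor t/2\rfloor}$, and $\bar u_t$ is nonincreasing. The factor $r_{n+m-1-t}$ is nondecreasing in $t$. Chebyshev's sum inequality now gives $\omega(n,m)\le(2U_n/n)(\mu_{n+m}-\mu_m)$. Apply (i).

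(iv) Let $\mathbf Q$ be the restriction of $\mathbf P$ to $V\setminus\{o\}$, and let $a_j=P_{jo}$. By reversibility and the spectral theorem, there is a positive measure $\nu$ on $[-1,1]$ such that
$$\mathbb P_o(T=t+2)=\langle\mathbf a,\mathbf Q^t\mathbf a\rangle_d/d_o=\int\lambda^t\,d\nu.$$
Recurrence gives $r_{2j+1}=\int\lambda^{2j}\,d\nu'$, where $d\nu'=\sum_{l\ge0}\lambda^{2l}(1+\lambda)\,d\nu$ is positive. By Hölder's inequality,
$$r_{4j+1}\le r_{2j+1}^{19/20}\,r_{42j+1}^{1/20}.$$
Take $j=\lfloor n/20\rfloor$, so that $20j\le n\le21j$. Since $r_t$ is nonincreasing,
$$\mu_n-\mu_{\lfloor n/4\rfloor}\le nr_{4j+1},\qquad r_{2j+1}\le\frac{11\mu_n}n,\qquad r_{42j+1}\le\frac{\mu_{2n}-\mu_n}n.$$
These four inequalities give the claim. ∎

The largest weights in $Z_k$ belong to the last times before $k$. The next lemma shows that the walk collects them if long gaps between visits are unlikely.

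**Lemma 4.** *Let $4\le M\le k$ and $\delta>0$. Suppose that $\omega(k-2m,m)\le\delta$ for all integers $m$ with $\lfloor M/4\rfloor\le m\le k/4$. Then*
$$\mathbb P_o\Big(Z_k<\frac{\delta}{32\mu_k}\sum_{l=M}^{2k}\alpha_l\Big)\le4\delta.$$

*Proof.* Let $n_l$ be the number of visits to $o$ during $[k-l,k)$. Put $\Delta_l=\alpha_l-\alpha_{l+1}$ for $l<k$, and $\Delta_k=\alpha_k$. Then $\Delta_l\ge0$ and $Z_k=\sum_{l=1}^k\Delta_ln_l$.

Call $l\in[M,k]$ *bad* if $n_l\le\delta l/(8\mu_k)$. Given $l$, let $m=\lfloor l/4\rfloor\ge l/8$. With probability at least $1-\delta$, the walk visits $o$ during $[k-2m,k-m)$. Apply Lemma 3(ii), with $z=\delta m/\mu_m$, to the $m$ times starting at the first such visit. These times lie in $[k-l,k)$, so $l$ is bad with probability at most $2\delta$.

Give $l$ the weight $l\Delta_l$. The total weight is
$$\Lambda=\sum_{l=M}^kl\Delta_l=\sum_{j=1}^k\alpha_{\max(j,M)}\ge\max\Big(\sum_{l=M}^k\alpha_l,\ k\alpha_k\Big)\ge\frac12\sum_{l=M}^{2k}\alpha_l.$$
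By Markov's inequality, with probability at least $1-4\delta$ the bad indices have weight at most $\Lambda/2$. On that event, $Z_k\ge\delta\Lambda/(16\mu_k)$. ∎

We can now prove the main result. For $\theta\in(0,1)$, put
$$M_\theta(k)=\min\{l\ge1:\mu_l\ge\theta\mu_k\},\qquad\Sigma_\theta(k)=\frac1{\mu_k}\sum_{l=M_\theta(k)}^k\frac1{\rho^{(l)}}.$$

**Theorem 5.** *Let $G$ be connected, locally finite and undirected, and assume (H). A schedule leads to consensus if and only if*
$$\lim_{k\to\infty}\Sigma_\theta(k)=\infty\quad\text{for every }\theta\in(0,1).\tag{C}$$

*Proof.* **Bounded $\mu_k$.** Here $M_\theta(k)$ is bounded, so (C) says $\sum_l\alpha_l=\infty$. This is necessary by Lemma 2, since $Z_k\le\sum_{l=1}^k\alpha_l$.

Conversely, given $\delta>0$, fix $M\ge4$ with $\sup_n\mu_n-\mu_{\lfloor M/4\rfloor}\le\delta$. By Lemma 3(iii), Lemma 4 applies for all $k\ge M$. If $\sum_l\alpha_l=\infty$, it follows that $Z_k\to\infty$ in probability, and Lemma 2 gives consensus.

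For the rest of the proof assume $\mu_k\to\infty$. Then $M_\theta(k)\to\infty$ for each $\theta$.

**Necessity.** By Lemma 2 and its proof, $G$ is recurrent and $\hat q_k\to0$. Put $p_l=1-\hat q_l$, which vanishes for $l\le0$. Equation (3) becomes $v_o\alpha_l\hat q_l=p_l-\mathbb E_op_{l-T}$. Summing gives
$$v_o\sum_{l=1}^n\alpha_l\hat q_l=\sum_{t<n}r_tp_{n-t}=\mu_n-J_n,\qquad J_n:=\sum_{t<n}r_t\hat q_{n-t}\ge0.\tag{5}$$
For fixed $K\le n$ we have $J_n\le Kr_{n-K}+\mu_n\sup_{l>K}\hat q_l$. Hence $J_n=o(\mu_n)$.

Let $M=M_\theta(k)$, and subtract (5) at $n=M-1$ from (5) at $n=k$. Since $\mu_{M-1}<\theta\mu_k$, we obtain
$$v_o\,\Sigma_\theta(k)\,\sup_{l\ge M}\hat q_l\ \ge\ 1-\theta-o(1).$$
The supremum tends to $0$, which proves (C).

**Sufficiency.** On a transient graph $\mu_k\ge ck$ for some $c>0$, so $\Sigma_\theta(k)\to0$. Thus (C) forces recurrence.

Fix $\delta,z>0$. Choose $\theta$ so close to $1$ that
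$$\gamma:=\theta\big(1-11(\theta^{-1}-1)^{1/20}\big)$$
is positive and satisfies $4(1-\gamma)/\gamma\le\delta$. Write $M=M_\theta(2k)$ and $\Sigma=\Sigma_\theta(2k)$, and take $k$ so large that $M\ge420$.

Suppose first that $M>k$. Then $\Sigma\le k\alpha_k/\mu_k$. Since $Z_k\ge\alpha_kN_k$, Lemma 3(ii) gives $\mathbb P_o(Z_k\le z)\le z/\Sigma$.

Suppose instead that $M\le k$. Then $\mu_{2M}\le\mu_{2k}\le\mu_M/\theta$, and Lemma 3(iv) gives $\mu_{\lfloor M/4\rfloor}\ge\gamma\mu_{2k}$. For $\lfloor M/4\rfloor\le m\le k/4$ we have $k-2m\ge m$, so Lemma 3(iii) gives
$$\omega(k-2m,m)\le\frac{4(\mu_{k-m}-\mu_m)}{\mu_{k-2m}}\le\frac{4(1-\gamma)}\gamma\le\delta.$$
By Lemma 4, $\mathbb P_o(Z_k<\delta\Sigma/32)\le4\delta$.

Since $\Sigma\to\infty$, the two cases together give $\limsup_k\mathbb P_o(Z_k\le z)\le4\delta$. As $\delta$ and $z$ were arbitrary, Lemma 2 gives consensus. ∎

Condition (C) does not involve the stubbornness values. It does not depend on $o$ either, as one sees by applying the theorem with any two vertices as the stubborn agents.

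If $\sum_jd_j=\infty$, then (C) remains necessary under the convention $\mathbf x^{(0)}=\mathbf x^+$. To see this, take both vectors to be the indicator of the complement of a finite set $F$. Then $q_o^{(k)}\le x_o^{(k)}+\mathbb P_o(X_k\in F)$. The last term tends to $0$, and $x^*$ is arbitrarily small for large $F$. So Lemma 2(b) holds.

**Corollary 6.** *Assume (H).*

(a) *If $\sum_jd_j<\infty$, and in particular if $G$ is finite, a schedule leads to consensus if and only if $\sum_k1/\rho^{(k)}=\infty$.*

(b) *Every schedule with $\rho^{(k)}=o(U_k)$ leads to consensus. This condition is also necessary if $\liminf_k\mu_{Ck}/\mu_k>1$ for some positive integer $C$.*

(c) *Some schedule leads to consensus if and only if $G$ is recurrent.*

(d) *With unit weights, the exact condition is $\rho^{(k)}=o(\sqrt k)$ on $\mathbb Z$ and $\rho^{(k)}=o(\log k)$ on $\mathbb Z^2$. In higher dimensions no schedule leads to consensus.*

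*Proof.* Part (a) is the first case in the proof of Theorem 5.

For (b), Lemma 3(i) and (ii) give $\mathbb P_o(Z_k\le z)\le2z/(\alpha_kU_k)$, which proves sufficiency. Under the additional hypothesis, $M_\theta(Ck)>k$ for some $\theta<1$ and all large $k$. Then $\Sigma_\theta(Ck)\le Ck\alpha_k/\mu_k\le C\alpha_kU_k$, which proves necessity.

For (c), recurrence is necessary by Lemma 2. On a recurrent graph, take $\rho^{(k)}=\sqrt{U_k}$.

For (d), we have $U_k\asymp\sqrt k$ on $\mathbb Z$ and $U_k\asymp\log k$ on $\mathbb Z^2$, and the other lattices are transient [16]. In the first two cases, Lemma 3(i) verifies the hypothesis of (b) for large $C$. ∎

Between these cases, (C) differs from both simple conditions. Suppose $\mu_k\sim c\log k$, so that $M_\theta(k)=k^{\theta+o(1)}$. Then $\rho^{(k)}=k$ fails, although its reciprocals have infinite sum. A schedule $\rho^{(k)}\sim k/\log\log k$ succeeds, although it is not $o(U_k)$.

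We next show that (H) cannot simply be dropped.

**Proposition 7.** *On $\mathbb Z$ with unit weights and $s_j=1/(1+j^2)$, some schedule with $\rho^{(k)}\le k^{1/4}$ does not lead to consensus.*

*Proof.* Take $\mathbf x^+=\mathbf 1_{\{0\}}$, so that $x^*>0$. Suppose the pressure is held at $\rho$ from some round on. By recurrence, $x_j^{(k)}$ converges to the probability $\bar x_j$ that the walk from $j$, run at constant pressure $\rho$, stops at $0$. For $j\ne0$,
$$\bar x_{j+1}-2\bar x_j+\bar x_{j-1}=s_j\bar x_j/\rho.$$
Thus $(\bar x_j)_{j\ge0}$ is bounded and convex, hence nonincreasing. Summing twice gives $\sum_{j\ge1}js_j\bar x_j\le\rho$. Since $\sum_{j\ge1}js_j=\infty$, symmetry gives $\bar x_j\to0$ as $|j|\to\infty$.

Given $\delta>0$, choose $t\ge1$ with $(\mathbf P^t\bar{\mathbf x})_0<\delta$, and put $\rho'=\rho+t/\delta$. Hold the pressure at $\rho$ until a round $K\ge(\rho')^4$ with $(\mathbf P^t\mathbf x^{(K)})_0<\delta$, and then raise it to $\rho'$. Each of the next $t$ updates differs from multiplication by $\mathbf P$ by at most $1/\rho'$ in the supremum norm. Hence $x_0^{(K+t)}\le2\delta$.

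Start with $\rho=1$ and repeat this step with $\delta\to0$. Then $\liminf_kx_0^{(k)}=0<x^*$. ∎

## IV. Convergence Rate

A small pressure leaves the agents in disagreement, while a large one makes them slow to forget their initial opinions. We now find the best compromise.

A *rate* is a positive nonincreasing sequence $\epsilon_k\to0$ such that $k\epsilon_k$ is nondecreasing. We normalize $\epsilon_1=1$ and put $\epsilon_k=1$ for $k\le0$. For $1\le l\le m$,
$$\sum_{t=l}^m\epsilon_t^2\le\int_0^\infty\min(\epsilon_l,m\epsilon_m/z)^2\,dz=2\epsilon_l\,m\epsilon_m.\tag{6}$$
Constants in $O(\cdot)$ may depend on the agent.

**Theorem 8.** *Assume (H), and suppose that at least two agents are stubborn. Let $\epsilon_k$ be a rate. There is a schedule with $e_i^{(k)}=O(\epsilon_k)$ for every $i$ if and only if*
$$\mathbb P_o(T>k)=O(\epsilon_k^2).$$
*In that case $\rho^{(k)}=c/\epsilon_k$ works for every sufficiently small $c>0$. No schedule gives $e_i^{(k)}=o(1/k)$ for every $i$.*

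*Proof.* **Sufficiency.** The hypothesis implies recurrence. For each $i$ there is an $n\ge0$ with $\mathbb P_o(X_n=i,\,T>n)>0$, and
$$r_k\ge\mathbb P_o(X_n=i,\,T>n)\,\mathbb P_i(T>k).$$
Hence $\mathbb P_i(T>k)=O(\epsilon_k^2)$, and (6) gives $\mathbb E_i\min(T,k)=O(k\epsilon_k)$.

On $\{T\le k/2\}$ we have $\epsilon_{k-T}\le\epsilon_k(1+2T/k)$. The complementary event has probability $O(\epsilon_k^2)$. Thus there are constants $c_i>0$ with
$$\mathbb E_i\epsilon_{k-T}\le\epsilon_k+c_i\epsilon_k^2\qquad(k\ge1).\tag{7}$$

Take $\alpha_k=a\epsilon_k$ with $av_o\ge2c_o$. We claim that $\hat\beta_k\le2\alpha_k$. This is clear for $k\le0$. By (3), (7) and induction,
$$(1+\alpha_kv_o)\hat\beta_k\le\alpha_k^2v_o+2\alpha_k+2ac_o\epsilon_k^2\le2\alpha_k(1+\alpha_kv_o),$$
which proves the claim. Now (4) and (7) give $\alpha_1q_i^{(k)}\le\beta_i^{(k)}=O(\epsilon_k)$. Apply Lemma 1.

**The bound $1/k$.** Take $\mathbf x^+=\mathbf 1_{\{o\}}$. Then $x^*<1$, because a second agent is stubborn. Equation (1) gives
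$$\alpha_kv_o(1-x_o^{(k)})=x_o^{(k)}-(\mathbf P\mathbf x^{(k-1)})_o,\tag{8}$$
and the right side involves finitely many agents. If all errors were $o(1/k)$, then $\alpha_k=o(1/k)$. By (2), this would give
$$e_o^{(k)}\ge\exp\Big(-B\sum_{l=1}^k\alpha_l\Big)=k^{-o(1)},$$
a contradiction.

**Necessity.** Suppose all errors are $O(\epsilon_k)$. Then $G$ is recurrent by Lemma 2. By (8), there is a constant $C_1$ with $\alpha_k\le C_1\epsilon_k$ and $q_o^{(k)}\le C_1\epsilon_k$. We show that frequent long excursions would make $q_o^{(k)}$ too large.

Fix $m\ge1$, and let $W=\{i:\mathbb P_i(T>3m)\ge1/200\}$. For $i\in W$, Markov's inequality gives $\mathbb P_i(T>3m,\ Y\le400B)\ge1/400$. By (2),
$$q_i^{(k)}\ge c_*:=e^{-400\alpha_1B}/400\qquad(i\in W,\ k\le3m).\tag{9}$$

Call an excursion from $o$ *long* if
$$T>m,\qquad X_m\in W,\qquad\sum_{t<m}v(X_t)\le1/\epsilon_m.$$
Let $\eta$ be the probability of this event. Expanding the square and using the Markov property gives $\mathbb E_oY^2\le2B^2$. So $\mathbb P_o(Y>1/\epsilon_m)\le2B^2\epsilon_m^2$, and conditioning at time $m$ gives
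$$r_{4m}\le r_m/200+\eta+2B^2\epsilon_m^2.\tag{10}$$

To bound $\eta$, let $T_j$ be the $j$th return time, with $T_0=0$. Let $\mathcal A_j$ be the event that $T_j\le m$ and $\sum_{t<T_j}v(X_t)\le1/\epsilon_m$. Markov's inequality, applied as in Lemma 3(ii), gives
$$\mathbb P_o(\mathcal A_j)\ge1-j\xi,\qquad\xi:=\mu_m/m+B\epsilon_m.$$
Hence $\sum_{j\ge0}\mathbb P_o(\mathcal A_j)\ge1/(2\xi)$.

The events "$\mathcal A_j$ occurs and excursion $j+1$ is long" have probabilities $\eta\,\mathbb P_o(\mathcal A_j)$. They are disjoint, since on the $j$th event excursion $j+1$ is the first of length greater than $m$. On that event $T_j+m\le2m$, and
$$\sum_{t<T_j+m}\alpha_{3m-t}v(X_t)\le2\alpha_m/\epsilon_m\le2C_1.$$
Applying (9) at time $T_j+m$ gives
$$C_1\epsilon_m\ge q_o^{(3m)}\ge c_*e^{-2C_1}\eta/(2\xi).$$
Together with (10), this yields a constant $C_2$, independent of $m$, such that
$$r_{4m}\le r_m/200+C_2\,\epsilon_m(\epsilon_m+\mu_m/m).\tag{11}$$

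It remains to solve this recursion. Put $K_m=\max_{1\le t\le m}r_t/\epsilon_t^2$, and fix $l\ge1$ with $98C_2\epsilon_l\le1/4$. By (6) and $m\epsilon_m\ge1$,
$$\mu_m\le(l+2\epsilon_lK_m)\,m\epsilon_m.$$
For $n\ge4$, let $m=\lfloor n/4\rfloor$. Then $n\le7m$, so $\epsilon_m\le7\epsilon_n$. By (11),
$$\frac{r_n}{\epsilon_n^2}\le49\Big(\frac{K_m}{200}+C_2(1+l+2\epsilon_lK_m)\Big)\le\frac{K_m}2+49C_2(1+l).$$
Induction gives $K_n\le\max(K_3,\,98C_2(1+l))$ for all $n$. ∎

On a finite graph $r_k$ decays exponentially. We have $r_k\asymp k^{-1/2}$ on $\mathbb Z$ and $r_k\asymp1/\log k$ on $\mathbb Z^2$ [16]. Under the hypotheses of Theorem 8, we therefore obtain the following.

| Graph | Exact condition for consensus | Optimal rate | Order of an optimal pressure |
|---|---|---|---|
| finite | $\sum_k1/\rho^{(k)}=\infty$ | $k^{-1}$ | $k$ |
| $\mathbb Z$ | $\rho^{(k)}=o(\sqrt k)$ | $k^{-1/4}$ | $k^{1/4}$ |
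| $\mathbb Z^2$ | $\rho^{(k)}=o(\log k)$ | $(\log k)^{-1/2}$ | $(\log k)^{1/2}$ |

For finite graphs we can also find how the constant depends on the network. Let $\mathbf L=\mathbf D-\mathbf A$ be the weighted Laplacian, let $\Gamma=\sum_id_i$, and let $\mathcal R$ be the largest effective resistance between two vertices. Then $\tau=\Gamma\mathcal R\ge2$ is the maximal commute time [17].

We use one electrical fact:
$$\mathbf L\mathbf h=\mathbf b\quad\Longrightarrow\quad\max\mathbf h-\min\mathbf h\le\mathcal R\|\mathbf b\|_1/2.\tag{12}$$
Indeed, $\mathbf b$ has sum zero, so it is a nonnegative combination of vectors $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ with total weight $\|\mathbf b\|_1/2$. By the maximum principle, the potential of each such vector has oscillation equal to the resistance between $i$ and $j$.

**Theorem 9.** *Let $G$ be finite. For every nonzero stubbornness vector, the schedule*
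$$\rho^{(k)}=\sigma\mathcal R+\frac{\sigma(k-1)}{5\Gamma}$$
*gives $\max_ie_i^{(k)}\le19\tau/k$ for all $k\ge1$. Conversely, there is a stubbornness vector for which every schedule satisfies*
$$\limsup_{k\to\infty}\,k\max_ie_i^{(k)}\ge\tau/8.$$

*Proof.* Put $\bar v=\sigma/\Gamma$. The vector $\bar v\mathbf d-\mathbf s$ has sum zero and $\ell^1$ norm at most $2\sigma$. By (12), there is a vector $\mathbf g$ with
$$\mathbf g-\mathbf P\mathbf g=\bar v-\mathbf v,\qquad0\le\mathbf g\le\sigma\mathcal R=1/\alpha_1.$$
Since $\alpha_{k-1}\le5\alpha_k/4$, we have
$$\Delta:=\alpha_{k-1}-\alpha_k\le\alpha_k\alpha_{k-1}\bar v/5\le\bar v\alpha_k^2/4.$$
For $\boldsymbol\phi^{(k)}=2\alpha_k+\alpha_k^2\mathbf g$, direct calculation gives
$$\mathcal D\boldsymbol\phi^{(k)}-\alpha_k^2\mathbf v=\alpha_k^2\bar v-2\Delta-(\alpha_{k-1}^2-\alpha_k^2)\mathbf P\mathbf g+\alpha_k^3\mathbf v\mathbf g\ \ge\ \alpha_k^2\bar v-4\Delta\ \ge\ 0.$$
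By comparison, $\boldsymbol\beta^{(k)}\le\boldsymbol\phi^{(k)}\le3\alpha_k$.

A $[0,1]$-valued variable has mean absolute deviation at most $1/2$, so $\sum_is_i|x_i^+-x^*|\le\sigma/2$. By (12), Lemma 1 applies with $H\le1/(4\alpha_1)$. Therefore
$$e_i^{(k)}\le\frac{5\beta_i^{(k)}}{4\alpha_1}\le\frac{15\alpha_k}{4\alpha_1}=\frac{75\tau}{4(5\tau+k-1)}\le\frac{19\tau}k.$$

For the converse, choose vertices $a,b$ at resistance $\mathcal R$. Put $s_a=s_b=1$, and $s_i=0$ elsewhere. Suppose $\max_ie_i^{(k)}\le C/k$ for all large $k$, and let $\Lambda_n=\sum_{k=1}^n\alpha_k$. Starting the walk from its stationary law and applying Jensen's inequality to (2) gives $\max_iq_i^{(n)}\ge e^{-2\Lambda_n/\Gamma}$. Hence
$$\Lambda_n\ge(\Gamma/2)\log n-O(1).$$

Now take $\mathbf x^+=\mathbf 1_{\{a\}}$ and $\mathbf y^{(k)}=\mathbf x^{(k)}-1/2$. Equation (1) reads
$$\mathbf L\mathbf y^{(k)}+\mathbf A(\mathbf y^{(k)}-\mathbf y^{(k-1)})=\alpha_k\Big(\tfrac12(\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}})-\mathbf s\,\mathbf y^{(k)}\Big).$$
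Let $\mathbf L\boldsymbol\psi=\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$, so that $\psi_a-\psi_b=\mathcal R$. Take the inner product with $\boldsymbol\psi$ and sum over $k\le n$. The term containing $\mathbf A$ telescopes, and $\mathbf y^{(k)}\to0$. Thus
$$(\mathcal R/2+o(1))\Lambda_n=\sum_{k=1}^n(y_a^{(k)}-y_b^{(k)})+O(1)\le2C\log n+O(1).$$
The two estimates for $\Lambda_n$ give $C\ge\Gamma\mathcal R/8$. ∎

With unit weights on $n$ vertices we have $\tau\le n^3$. So $O(n^3/\epsilon)$ rounds suffice for accuracy $\epsilon$, however unevenly stubbornness is distributed.

## V. Directed Networks

Asymmetric influence is left as future work in [3]. Suppose now that $G$ is a strongly connected digraph in which each vertex has finitely many out-neighbors, and that its walk is recurrent. Let $\pi$ be the invariant measure, which is unique up to scale. Assume (H), and redefine
$$x^*=\frac{\sum_i\pi_iv_ix_i^+}{\sum_i\pi_iv_i}.$$

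**Corollary 10.** *In this setting, Theorem 8 holds, and (C) is necessary for consensus. If the walk is positive recurrent, and in particular if $G$ is finite, a schedule leads to consensus if and only if $\sum_k1/\rho^{(k)}=\infty$. Aperiodicity is not required.*

*Proof.* An excursion from $o$ now visits $j$ on average $\pi_j/\pi_o$ times [14]. So $\sum_i\pi_iv_i=\pi_o\mathbb E_oY$ is finite, and again $h_o=0$ in Lemma 1. Lemmas 1 and 2 therefore hold, with $\pi_iv_i$ replacing $s_i$ in weighted averages.

In the proofs of Theorems 5 and 8, symmetry is otherwise used only for the factor $4/\mu_n$ in Lemma 3(iii) and for Lemma 3(iv). These enter only in the proof that (C) is sufficient when $\mu_k$ is unbounded. ∎

## VI. Conclusion

For localized stubbornness on an undirected graph, the law of a single return time determines which increasing pressures bring every agent to the weighted average. When at least two agents are stubborn, it also determines the attainable rates. On finite graphs, linear growth of the pressure is optimal, and the maximal commute time gives the worst-case time scale.

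Two cases remain open here. For summable stubbornness that is not localized, Proposition 7 shows that a different criterion is needed. For null recurrent directed networks, we have proved that (C) is necessary but have not proved that it is sufficient.
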